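# Online Packing of Spanning Trees and Sensor Schedules with Uncertain Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online packing model of Ochel, Radke, and Vöcking, the variables of a packing LP can only be increased, and the remaining slack of each constraint is known only up to a factor $\alpha\ge 2$. For general LPs the optimal competitive ratio lies between $\Omega(\ln\alpha/\alpha)$ and $O(\ln^2\alpha/\alpha)$, with or without randomization. Englert, Matsakis, and Mucha, who proved the upper bound, asked whether a natural combinatorial problem realizes it.

We show that the answer depends on randomization. For fractional packing of spanning trees in graphs with at most $n$ vertices, where $n\ge\alpha^2$, the optimal deterministic ratio is $\Theta(\ln\alpha/\alpha)$. The optimal randomized ratio against an oblivious adversary is
$$\Theta\Big(\frac1{\sqrt{\alpha\ln n}}+\frac{\ln\alpha}{\alpha}\Big).$$
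The upper bounds hold on series-parallel graphs, and the algorithms work for every matroid.

We also study the lifetime of a sensor network that must maintain connected coverage, with a fixed undirected communication graph and $k$ power levels. For fixed $k$, network size a sufficiently large polynomial in $\alpha$, and unrestricted running time, the optimal randomized ratio is $\alpha^{1/(k+1)}/\alpha$ up to polylogarithmic factors. The deterministic ratio is $\Theta(\ln\alpha/\alpha)$ already for $k=1$.

## 1 Introduction

A battery-powered network lives longer if it rotates among operating scenarios, such as different spanning trees or different sets of awake sensors. Finding the best rotation is a packing LP (see, e.g., [2]):
$$\max\ \sum_j x_j\qquad\text{subject to}\qquad Ax\le c,\quad x\ge0 .$$
Here $x_j$ is the time spent in scenario $j$, the non-negative matrix $A$ gives the power consumption, and the positive vector $c$ gives the battery capacities.

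Ochel, Radke, and Vöcking [11] proposed an online version for batteries whose charge cannot be measured exactly. The algorithm knows $A$, but in place of $c$ it sees an *estimate* $\ell$ that improves over time. It may increase $x$ subject to $Ax\le\ell$, and it may never decrease a variable. Write $\lambda=Ax$ for the *loads* and $s=\ell-\lambda$ for the *revealed slacks*. The adversary must guarantee that
$$s\ \le\ c-\lambda\ \le\ \alpha s \tag{1}$$
at all times. An algorithm is $\gamma$-competitive if its expected profit is always at least $\gamma\cdot\mathrm{OPT}$, where OPT is the optimum for the true capacities. Thus algorithms give lower bounds on the competitive ratio, and adversaries give upper bounds.

Ochel et al. achieve the ratio $\Omega(\ln\alpha/\alpha)$ and prove an upper bound of $O(1/\sqrt\alpha)$. Englert, Matsakis, and Mucha [6] improve the upper bound to $O(\ln^2\alpha/\alpha)$, even for randomized algorithms. For $d$ variables they prove a deterministic upper bound of $O(d^2\alpha^{1/d}/\alpha)$, and for $d=2$ they give an $\Omega(1/\sqrt\alpha)$-competitive algorithm. Their hard LPs have one constraint for every permutation of the variables, and they ask whether the construction can be realized by a natural combinatorial packing problem. They also remark that randomization seems to help little when there are very many variables.

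The trivial algorithm, which solves the LP for the initial estimates, is already $1/\alpha$-competitive. The question is therefore whether improving estimates are of any real use for the network problems that motivated the model.

In other work on online packing, the LP itself arrives over time, for instance column by column [1] or, for spanning trees, edge by edge [5]. Those results do not address information that can be obtained only by consuming the resource.

### 1.1 Our results

In *spanning tree packing*, the rows of $A$ are the edges of a connected undirected graph and the columns are the incidence vectors of its spanning trees. *Base packing* in a matroid is defined in the same way.

**Theorem 1.** *Let $\alpha\ge2$ and $n\ge\alpha^2$. For spanning tree packing in graphs with at most $n$ vertices, the optimal deterministic competitive ratio is $\Theta(\ln\alpha/\alpha)$. The optimal randomized ratio against an oblivious adversary is*
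$$\Theta\Big(\frac1{\sqrt{\alpha\ln n}}+\frac{\ln\alpha}\alpha\Big).$$
*Both statements remain true if we restrict to series-parallel graphs, or extend to matroids of rank less than $n$.*

For deterministic algorithms, the question of [6] thus has a positive answer. Randomized algorithms do better by a factor of nearly $\sqrt\alpha$ on graphs of size polynomial in $\alpha$, although the LP may have exponentially many variables. They fall back to the general bound only when $\ln n=\Omega(\alpha/\ln^2\alpha)$. Taking $n$ large also closes the gap between [11] and [6] for general LPs.

Our second problem places the batteries on nodes and allows adjustable sensing ranges, as in [3]. An instance of *connected coverage* consists of an undirected communication graph on a set of sensors, a set of targets, and power levels $0<p_1<\dots<p_k$. For each sensor and target, it specifies the least level, if any, at which the sensor reaches the target. A *scenario* assigns to each sensor a power in $\{0,p_1,\dots,p_k\}$ such that

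- the *awake* sensors, those with positive power, form a connected dominating set, and
- every target is reached.

The scenarios are the columns of $A$. The *size* of the instance is the number of sensors plus the number of targets. With $k=1$ and no targets, this is the lifetime of a broadcast backbone at fixed transmission range.

**Theorem 2.** *Let $\alpha\ge2$. For connected coverage with $k$ power levels:*

*(a) A randomized algorithm, with no restriction on running time, is $\Omega\big(\alpha^{1/(k+1)}/(\alpha\ln^3\alpha\,\ln^3 n)\big)$-competitive against an oblivious adversary on instances of size $n\ge2$.*

*(b) For $k\le\log_2\alpha$, every randomized algorithm has ratio $O(k\alpha^{1/(k+1)}/\alpha)$ on instances of size $\alpha^{O(k)}$.*

*(c) Every deterministic algorithm has ratio $O(\ln\alpha/\alpha)$, even for $k=1$, no targets, and size at most $2\alpha^2$.*

The exponents $1/d$ from [6] therefore reappear in sensor networks, with $k+1$ in place of the number of variables.

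Both algorithms exploit the same idea. A battery may have to be drained hard, in case it is much stronger than it looks, or conserved, in case it is weak and needed later. A battery that might be individually important is always made available, and we show that it retains a reserve at the moment when it ceases to look important. For its remaining use, each battery makes an independent random guess. A sampling argument shows that the important batteries, together with those that guess correctly, suffice to run the network.

Sections 2 and 3 prove the upper bounds in Theorem 1, and Section 4 gives the matching algorithm. Section 5 proves Theorem 2, and Section 6 lists open problems.

### 1.2 Conventions

Throughout, $\alpha\ge2$ and $\mathrm{OPT}>0$. An algorithm works in steps, as many and as small as it likes, and reads the estimates before each step. We identify *time* with the profit collected so far, and interpolate linearly within a step.

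Estimates never decrease, since an algorithm can remember the best one it has seen. As in [6], an oblivious adversary fixes $c$ and, for each row, the estimate as a non-decreasing function of that row's load.

We write $s^0$ for the initial estimates and $V$ for the optimum with capacities $s^0$, so $V\le\mathrm{OPT}\le\alpha V$. We write $\mu_e$ for the smallest revealed slack of row $e$ seen so far.

All our adversaries use threshold functions like those in [6]. A row with initial estimate $b$ has *trigger* $z\in[0,b]$ if its capacity is $b+(\alpha-1)z$, and its estimate equals $b$ while $b-\lambda\ge z$ and equals the capacity afterwards. This satisfies (1). The capacity is at least $\max\{b,\alpha z\}$.

We use two known facts.

**Fact A** (Tutte [12], Nash-Williams [10]). *If every cut of a graph has capacity at least $\kappa$, there is a fractional spanning tree packing of value at least $\kappa/2$.*

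**Fact B** (Ochel et al. [11]). *There is a deterministic $\Omega(\ln\alpha/\alpha)$-competitive algorithm for all packing LPs.*

For completeness, here is a short proof of Fact B. In each step, add an optimal solution for the capacities $s/2$. In each row, $1+\lambda/s$ at most doubles per step. So at the start of each of the first $\lfloor\log_2\alpha\rfloor+1$ steps we have $c\le\lambda+\alpha s\le2\alpha s$, and the step gains at least $\mathrm{OPT}/(4\alpha)$.

## 2 Deterministic upper bound

**Theorem 3.** *There is a series-parallel graph with at most $\alpha^2$ vertices on which every deterministic algorithm for spanning tree packing has competitive ratio at most $(8\log_2\alpha+4)/\alpha$.*

When two subgraphs are joined in series, every spanning tree has to cross at least one of them. The adversary waits until the algorithm has worn one down and then declares the other strong. Eventually the worn parts form a cut.

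We use the diamond graphs of Imase and Waxman [7]. The graph $D_0$ is one edge between two terminals. A *pair* consists of two copies of $D_j$ in series, called its *halves*, and $D_{j+1}$ consists of two pairs in parallel. Our graph is $D_h$ with $h=\lfloor\log_2\alpha\rfloor$. It has $4^h\le\alpha^2$ edges and no more vertices than edges.

All initial estimates are 1. The adversary maintains a tentative capacity
$$u_e=1+(\alpha-1)(1-\lambda_e)$$
for each edge. To *freeze* an edge is to give it the trigger $1-\lambda_e$, evaluated at that moment. From then on $u_e$ is constant and equals the true capacity. An unfrozen edge has estimate 1. At the end of the run, or in the limit if it is infinite, all remaining edges are frozen. The result is a legal input that is consistent with everything the algorithm saw.

For a copy $X$ of some $D_j$, let $\kappa(X)$ be the minimum $u$-capacity of a cut in $X$ separating its terminals. This quantity starts at $2^j\alpha$, and it is continuous and non-increasing in time. The adversary has a single rule:

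- A pair *fires* at the first moment at which one of its halves has $\kappa\le\alpha/2$. That half (either one, in a tie) becomes *weak*. The other becomes *strong*, and all its unfrozen edges are frozen.

Consequently, every pair has a half with $\kappa\ge\alpha/2$ at all times.

**Lemma 1.** $\mathrm{OPT}\ge\alpha/4$.

*Proof.* Consider a bipartition of the vertices whose crossing edges have capacity less than $\alpha/2$. The terminals of $D_h$ are on the same side, since they are joined by $2^h\ge\alpha/2$ edge-disjoint paths and all capacities are at least 1. If both ends of a pair are on the same side, so is its middle vertex, since otherwise the terminals of both halves would be separated. By downward induction, all vertices are on the same side. Now apply Fact A. □

Call a copy $X$ *ripe* if it is a single edge or both of its pairs have fired. If $X$ is not an edge, then $\kappa(X)$ is the sum, over its two pairs, of the smaller $\kappa$-value of the two halves. Hence $\kappa(X)\le\alpha/2$ implies that $X$ is ripe. In particular, weak halves are ripe.

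For ripe $X$, define an edge set $C(X)$ recursively. For a single edge it is that edge, and otherwise it is the union of the sets $C(\cdot)$ of the two weak halves. Induction gives the following.

**Observation 1.** *If $X$ is ripe, then $C(X)$ separates the terminals of $X$ within $X$, and $u(C(X))=\kappa(X)\le\alpha$. No edge of $C(X)$ is ever frozen by a pair inside $X$.*

**Lemma 2.** *The profit of the algorithm is at most $2h+1$.*

*Proof.* We claim that, if the algorithm reaches time $2j$, then at that time every copy of $D_j$ is ripe or is contained in a strong half. This is trivial for $j=0$.

Suppose that at time $2j+2$ some copy of $D_{j+1}$ is not contained in a strong half and has a pair $(X,X')$ that has not fired. By induction, $X$ and $X'$ are ripe at time $2j$. By Observation 1, the set $C=C(X)\cup C(X')$ has $u(C)\le2\alpha$ at time $2j$, and its edges remain unfrozen until time $2j+2$.

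Removing $C$ disconnects the middle vertex of the pair from its ends, so every spanning tree meets $C$. Therefore $u(C)$ drops by at least $2(\alpha-1)\ge\alpha$ in these two time units. Then $\kappa(X)+\kappa(X')\le\alpha$, so the pair has fired. This contradiction proves the claim.

At time $2h$ the whole graph is ripe. The edges of the cut $C(D_h)$ are not frozen during the run. Their total revealed slack is at most $u(C(D_h))/\alpha\le1$, so the algorithm gains at most 1 more. □

Lemmas 1 and 2 give Theorem 3.

## 3 Randomized upper bound

**Theorem 4.** *For $n\ge\alpha^2$, every randomized algorithm for spanning tree packing has competitive ratio $O(1/\sqrt{\alpha\ln n}+\ln\alpha/\alpha)$ against an oblivious adversary, on series-parallel graphs with at most $n$ vertices.*

An oblivious adversary cannot wait to see which half of a pair is worn down. We therefore replace pairs by long chains with one weak link. Every other link guesses how the algorithm will spread the remaining slack over its cut, and looks weak for as long as the guess is respected. This adapts the parallel adversaries of [6]. A cut with $m$ edges needs $2^{O(m)}$ guesses, so we can afford the recursion until $m$ is about $\ln n$.

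**The graph.** We may assume $n\ge2^{128}$, since otherwise $\alpha$ is bounded and there is nothing to prove. Let $L\ge2$ be the largest power of two not exceeding $\min\{\alpha,\frac1{64}\log_2n\}$, and put
$$\eta=\sqrt{L/\alpha}\le1,\qquad N=L\lceil1/\eta\rceil .$$
Then $\alpha\eta\le N\le2\alpha\eta$.

Let $m_0=1$, and let $m_1$ be the smallest power of two that is at least $\min\{L,\log_2(2\alpha)\}$. Continue with $m_{j+1}=2m_j$ until $m_h=L$, and finally set $m_{h+1}=N$. For $0\le j\le h$, let $M_j=NL\,4^{m_j}$.

The graph $G_0$ is an edge. A *chain* of level $j$ consists of $M_j$ copies of $G_j$ in series, called its *links*. The graph $G_{j+1}$ consists of $m_{j+1}/m_j$ such chains in parallel. We use $G=G_{h+1}$.

For $2\le j\le h$ we have $2^{m_j}\ge4\alpha^2\ge NL$, and so $M_j\le8^{m_j}$. Since $m_0+\dots+m_h\le2L$, the number of edges is
$$N\prod_{j=0}^hM_j\ \le\ N^3L^2\,8^{2L}\ \le\ 8\alpha^{3/2}L^{7/2}2^{6L}\ \le\ \alpha^{3/2}2^{10L}\ <\ n .$$
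Hence $G$ has at most $n$ vertices.

**The random input.** All initial estimates are 1. For each copy of $G_j$, we recursively generate a set of $m_j$ edges separating its terminals, called *its cut*, together with triggers for all its other edges. The cut of $G_0$ is its edge. For $G_{j+1}$, do the following independently in each chain.

- Generate the links independently, and choose one of them uniformly at random to be *weak*.
- For each other link, draw the triggers of the edges in its cut uniformly from the non-negative vectors whose entries are multiples of $\eta/m_j$ and sum to $\eta$. There are $\binom{2m_j-1}{m_j}\le4^{m_j}$ such vectors.

The cut of $G_{j+1}$ is the union of the cuts of its weak links. Finally, the $N$ edges in the cut of $G$ get trigger 0.

**Lemma 3.** *For every outcome, $\mathrm{OPT}\ge\alpha\eta/2$.*

*Proof.* Consider a bipartition of the vertices whose crossing edges have capacity less than $\alpha\eta$. We claim that, for each copy of $G_j$, either all its vertices are on one side, or its terminals are separated and all edges of its cut cross. This is clear for $j=0$.

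The second alternative is impossible for a link that is not weak, because its cut has capacity at least $\alpha\eta$. So each chain either lies on one side, or has its ends separated and the cut of its weak link crossing. Parallel chains have the same ends, and the claim follows for $j+1$.

The cut of $G$ has capacity $N\ge\alpha\eta$, so all of $G$ lies on one side. Now apply Fact A. □

**Analysis.** By Yao's principle it suffices to consider a fixed deterministic algorithm. The *nominal slack* of a link is $\sum_e(1-\lambda_e)$, summed over its cut. Define
$$b_0=1,\qquad b_{j+1}=2\eta\,\frac{m_{j+1}}{m_j},\qquad t_0=0,\qquad t_{j+1}=t_j+2b_j .$$
A link in a chain of level $j$ is *spared* if the algorithm reaches time $t_{j+1}$, and the link's nominal slack is at most $b_j$ at time $t_j$ but exceeds $2\eta$ at time $t_{j+1}$. A chain is *critical* if every link containing it is weak. A critical chain *fails* if its weak link is spared.

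**Lemma 4.** *Conditioned on being critical, a chain fails with probability at most $1/(NL)$.*

*Proof.* Let the chain have level $j$. The cuts of any two of its links together disconnect $G$, so their total load grows by at least $2b_j$ between $t_j$ and $t_{j+1}$. The load on the cut of a spared link grows by less than $b_j$. Hence, on any input, at most one link of the chain is spared.

Fix all random choices except the weak link of this chain and the trigger vectors drawn for its links. Since the chain is critical, the cut of its weak link has trigger 0 on every edge. Consider also a *reference experiment*, in which all $M_j$ links receive independent random trigger vectors.

Suppose that link $i$ is weak and that, for given trigger vectors of the other links, it is spared. On each edge of its cut, round the non-negative value $1-\lambda_e$ at time $t_{j+1}$ down to a multiple of $\eta/m_j$. The rounded values sum to more than $\eta$, so they dominate some admissible trigger vector. If link $i$ received that vector instead, its cut would still show estimates 1 up to time $t_{j+1}$. The run up to that time would be unchanged, and the link would still be spared. Therefore
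$$\Pr[i\text{ is spared}\mid i\text{ is weak}]\ \le\ 4^{m_j}\Pr_{\rm ref}[i\text{ is spared}] .$$
The probabilities on the right sum to at most 1 over all $i$. Averaging over $i$ bounds the failure probability by $4^{m_j}/M_j=1/(NL)$. □

*Proof of Theorem 4.* There are $N/m_j$ critical chains of level $j$, hence at most $2N$ in total. By Lemma 4, the number $F$ of failing chains has $\mathbb E F\le2/L$.

Suppose the algorithm reaches time $t_{h+1}$, and consider one of the $N/L$ chains of level $h$. Assume that neither it nor any chain inside it fails. Induction on $j$ then shows that the weak link of each critical level-$j$ chain within it has nominal slack at most $b_j$ at time $t_j$, and hence at most $2\eta$ at time $t_{j+1}$. In particular, its own weak link has nominal slack at most $2\eta$ at time $t_{h+1}$. Without the assumption, that slack is still at most $L$.

The cuts of these $N/L$ weak links form a cut of $G$ whose edges have true capacity 1. The profit is therefore at most $t_{h+1}+2\eta N/L+LF$. This bound also holds if time $t_{h+1}$ is not reached. We have $\eta N/L\le2$ and
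$$t_{h+1}=2+4\eta m_1+8\eta(h-1)=2+O(\eta\ln\alpha).$$
So the expected profit is at most $8+O(\eta\ln\alpha)$. By Lemma 3, the competitive ratio is $O(1/\sqrt{\alpha L}+\ln\alpha/\alpha)$. The theorem follows because $L=\Omega(\min\{\alpha,\ln n\})$. □

## 4 Tight lower bound for matroids

Consider base packing in a matroid of rank $r\ge1$ on a ground set $E$, and put $q=\lceil\log_2(4r)\rceil$. If $q>16\alpha$, our algorithm just solves the LP for the initial estimates, which already gives the ratio claimed below. Otherwise let $J=\lfloor\sqrt{q\alpha}/2\rfloor$, so that
$$1\le J\le2\alpha\qquad\text{and}\qquad4J^2\le q\alpha .$$

At the start, an independent fair coin makes each element *bold* or *cautious*. The algorithm maintains a step length $\Delta$, initially $V/(24q)$. The *allowance* of an element is
$$a_e=\begin{cases}\Delta&\text{if }\mu_e\ge2\Delta,\\ \mu_e/q&\text{if }\mu_e<2\Delta\text{ and }e\text{ is bold},\\ \mu_e/(2J)&\text{if }\mu_e<2\Delta\text{ and }e\text{ is cautious}.\end{cases}$$
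The algorithm repeats the following.

1. If it has made $J$ steps, or $\Delta<V/(48q\alpha)$, it stops.
2. Otherwise, if the capacities $a$ admit a base packing of value $\Delta$, it adds such a packing to $x$. This is one step.
3. Otherwise, it halves $\Delta$.

Every step is legal, since $a_e\le\mu_e\le s_e$. In total, $O(\sqrt{q\alpha})$ offline base packing problems are solved.

**Theorem 5.** *Against an oblivious adversary, the expected profit is at least $\mathrm{OPT}/(384\sqrt{q\alpha})$.*

We need a weighted variant of Karger's sampling theorem for matroids [8]. The proof below applies a potential function to the greedy packing studied there. Recall that the *base polytope* is the convex hull of the incidence vectors of the bases.

**Lemma 5.** *Let $y$ be in the base polytope. Let $R$ contain every element with $y_e>1/(6q)$, and every other element independently with probability $1/2$. With probability at least $1/2$, the base polytope contains a point $y'\le12y$ that vanishes outside $R$.*

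*Proof.* During an auxiliary time interval $[0,3q]$, let copies of each element $e$ arrive according to an independent Poisson process of rate $y_e$. Maintain independent sets $I_1,I_2,\dots$, initially empty, and put each arrival into the first set that does not span it. The spans $F_i$ of these sets satisfy $F_1\supseteq F_2\supseteq\cdots$. Define
$$\Phi=\sum_{i\ge1}2^{-i}(r-|I_i|).$$

If $e$ is put into $I_j$, then $\Phi$ drops by $2^{-j}=\frac12\sum_{i:\,e\notin F_i}2^{-i}$. Every base has at least $r-|I_i|$ elements outside $F_i$, so the expected rate of decrease of $\Phi$ is
$$\tfrac12\sum_i2^{-i}\,y(E\setminus F_i)\ \ge\ \Phi/2 .$$
At the end, therefore, $\mathbb E\,\Phi\le re^{-3q/2}\le2^{-q}/4$. Let $\mathcal S$ be the event that $I_1,\dots,I_q$ are all bases. It holds whenever $\Phi<2^{-q}$, so $\Pr[\mathcal S]\ge3/4$.

Let $N_e$ be the number of arrivals of $e$. If $y_e\le1/(6q)$, then $\Pr[N_e>0]\le3qy_e\le1/2$. We can thus couple the arrivals with $R$, independently for each element, so that $N_e>0$ implies $e\in R$. Under this coupling, $\mathbb E[N_e\mid R]\le6qy_e$ for all $e$.

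By Markov's inequality, $\Pr[\mathcal S\mid R]\ge1/2$ holds with probability at least $1/2$ over $R$. For such an $R$, let $y'$ be the expected average of the incidence vectors of $I_1,\dots,I_q$, conditioned on $R$ and $\mathcal S$. It lies in the base polytope and vanishes outside $R$, and $y'_e\le2\cdot6qy_e/q=12y_e$. □

We now analyze the algorithm. Let $y$ be the load vector of an optimal solution divided by OPT. It lies in the base polytope, and $y_e\le c_e/\mathrm{OPT}$. Call $e$ *heavy* if $y_e>1/(6q)$.

Let $\Delta^*$ be the first term of the sequence $2^{-i}V/(24q)$, $i\ge0$, that is at most $\mathrm{OPT}/(24q\alpha)$. Then
$$\frac{\mathrm{OPT}}{48q\alpha}<\Delta^*\le\frac{\mathrm{OPT}}{24q\alpha}.$$
Put $\theta_e=\min\{s^0_e,\Delta^*\}$. None of these quantities depends on the coins.

Call an iteration *decisive* if it starts with $\Delta=\Delta^*$ and with profit less than $J\Delta^*$. All steps before a decisive iteration have length at least $\Delta^*$, so there are fewer than $J$ of them.

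**Lemma 6.** *At the start of a decisive iteration, every element has $\lambda_e\le J\theta_e$, and every cautious element has $\mu_e\ge\theta_e/2$.*

*Proof.* If $\theta_e=\Delta^*$, the first claim holds because a load never exceeds the profit. Otherwise each step has added at most $\mu_e\le s_e^0=\theta_e$ to the load.

Since estimates do not decrease, a step lowers $\mu_e$ by at most $a_e$. So after each step, a cautious element either has $\mu_e\ge\Delta\ge\theta_e$, or has kept at least a $1-1/(2J)$ fraction of its previous $\mu_e$. Initially $\mu_e\ge\theta_e$, and hence $\mu_e\ge(1-1/(2J))^J\theta_e\ge\theta_e/2$. □

Call $e$ *lucky* if it is bold and $c_e\ge2J\theta_e$, or if it is cautious and $c_e<2J\theta_e$. Elements are lucky independently, each with probability $1/2$.

**Lemma 7.** *In a decisive iteration, every heavy or lucky element has $a_e\ge\Delta^*\min\{1,12y_e\}$.*

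*Proof.* A heavy element has capacity greater than $\mathrm{OPT}/(6q)\ge4\alpha\Delta^*$ and load less than $J\Delta^*\le2\alpha\Delta^*$. By (1), all its revealed slacks so far exceed $2\Delta^*$, so $a_e=\Delta^*$.

For a lucky element we may assume $\mu_e<2\Delta^*$. Since $12y_e\Delta^*\le c_e/(2q\alpha)$, it suffices to show that $a_e\ge c_e/(2q\alpha)$.

If $e$ is bold, Lemma 6 gives $\lambda_e\le c_e/2$. Then $\mu_e\ge c_e/(2\alpha)$ by (1), as required. If $e$ is cautious, Lemma 6 gives
$$a_e\ \ge\ \frac{\theta_e}{4J}\ >\ \frac{c_e}{8J^2}\ \ge\ \frac{c_e}{2q\alpha}.\qquad\square$$

*Proof of Theorem 5.* Apply Lemma 5 to the set of elements that are heavy or lucky. With probability at least $1/2$ it yields a point $y'$. By Lemma 7, in every decisive iteration $\Delta^*y'\le a$, so the allowances admit a packing of value $\Delta^*$.

In that case $\Delta$ cannot fall below $\Delta^*$ while the profit is less than $J\Delta^*$, and neither stopping condition applies before the profit reaches $J\Delta^*$. The expected profit is therefore at least
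$$\frac{J\Delta^*}2\ \ge\ \frac12\cdot\frac{\sqrt{q\alpha}}4\cdot\frac{\mathrm{OPT}}{48q\alpha}\ =\ \frac{\mathrm{OPT}}{384\sqrt{q\alpha}}.\qquad\square$$

Theorem 1 follows from Theorems 3, 4, and 5 together with Fact B. The randomized algorithm uses whichever of Theorem 5 and Fact B gives the better guarantee for the given rank and $\alpha$.

## 5 Sensor networks with $k$ power levels

### 5.1 Upper bounds

*Proof of Theorem 2(c).* Take the single power level 1. Subdivide each edge of $D_h$ by a sensor that inherits its capacity and estimates. The original vertices become sensors with known capacity $\alpha$.

Each spanning tree, together with all original vertices, gives a scenario, so $\mathrm{OPT}\ge\alpha/4$ by Lemma 1. Conversely, a connected dominating set contains a subdividing sensor from every edge set that disconnects $D_h$. This is the only property of spanning trees used in Lemma 2. □

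*Proof of Theorem 2(b).* Let $\rho=\alpha^{1/(k+1)}$, $N=\lceil\rho\rceil$, $M=\lceil kN\alpha\rceil$, and $P_j=\rho^{k-j}$ for $0\le j\le k$. The power levels are $P_1>\dots>P_k=1$.

Join two hubs of known capacity $\alpha$ by $N$ internally disjoint paths, each with $M^k$ inner sensors. Regard the inner sensors of each path as the leaves of an auxiliary complete $M$-ary tree of height $k$. For any two leaves whose lowest common ancestor has height $j$, add a target that only these two can reach, and only at power at least $P_j$. The size is $\alpha^{O(k)}$.

All inner sensors have initial estimate $P_0$. A leaf is its own *representative*, and each inner tree node inherits the representative of a uniformly random child. If the node has height $j$, the representatives of its other children get trigger $P_j$. The representatives of the $N$ roots are *weak* and get trigger 0.

An offline solution keeps the hubs at power 1 and each sensor with trigger $P_j$ at power $P_j$. This reaches every target, because at least one of its two sensors is not the representative of their lowest common ancestor. The weak sensors take turns at power 1, each for time $\alpha/N\le P_0$. Thus $\mathrm{OPT}\ge\alpha$.

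Fix a deterministic algorithm. Call a sensor $v$ *$j$-spared* if time $2\rho j$ is reached, and $P_0-\lambda_v$ is at most $P_{j-1}$ at time $2\rho(j-1)$ but exceeds $P_j$ at time $2\rho j$. Such a sensor consumes less than $\rho P_j$ between these times. Representatives of two children of a node of height $j$ share a target, so together they consume at least $2\rho P_j$. Hence, on any input, at most one of the $M$ representatives of its children is $j$-spared.

Consider the ancestor of height $j$ of a weak sensor, and fix all random choices except the one made at this node. Define a reference input in which all $M$ candidates get trigger $P_j$. If the chosen candidate is $j$-spared, then the run agrees with the reference run up to time $2\rho j$. The chosen candidate is then the unique $j$-spared candidate of the reference run, which happens with probability at most $1/M$.

So, except with probability $kN/M\le1/\alpha$, no weak sensor is $j$-spared for any $j$. In that case, induction on $j$ shows that each weak sensor has true slack at most 1 at time $2\rho k$, if this time is reached.

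The weak sensors separate the hubs, so one of them is awake in every scenario. The profit is thus at most $2\rho k+N$ in this case, and at most $NP_0\le2\alpha$ always. Its expectation is at most $2\rho k+N+2=O(k\rho)$. □

### 5.2 Lower bound

For an instance of size $n$, put
$$\Lambda=\lfloor\log_2\alpha\rfloor+1,\qquad B=\lceil\log_2(16n)\rceil,\qquad\delta=\frac1{B\Lambda},\qquad Q=2\Big\lceil\frac{2\ln(16n)}{\delta^2}\Big\rceil .$$

The algorithm guesses the optimum as $U=2^iV$ and each capacity as $g_v=2^{i_v}s_v^0$. All exponents are independent and uniform in $\{0,\dots,\Lambda-1\}$. With probability $1/\Lambda$ we have $\mathrm{OPT}/2<U\le\mathrm{OPT}$. Call a sensor *lucky* if $c_v/2<g_v\le c_v$, which also has probability $1/\Lambda$.

Sensor $v$ has $k+1$ *marks*, namely $g_v$ and $Up_1/Q,\dots,Up_k/Q$. A mark is *live* as long as it is at most $2\alpha\mu_v$. Let $\tau_v$ be the largest live mark, or 0 if there is none.

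The algorithm makes $J=\lfloor\alpha^{1/(k+1)}\rfloor$ steps. Each step adds an optimal solution for the capacities $\tau_v/(4\alpha)$. These are at most half the revealed slacks, so the step is legal.

The first lemma explains the exponent. Each mark costs a battery at most a factor $J$ in relative slack.

**Lemma 8.** *At the start of every step, each mark of $v$ that is at most $c_v$ is live.*

*Proof.* Since $\tau_v$ never increases, the earlier steps with $\tau_v>0$ form at most $k+1$ intervals, on each of which $\tau_v$ has a constant value $\tau$. Consider one interval. Let $\lambda',s'$ be the load and revealed slack before it, let $\lambda,s$ be those after it, and put $w=\lambda-\lambda'$.

The interval has at most $J-1$ steps, so $w\le(J-1)\tau/(4\alpha)$. Its last step starts with revealed slack at least $\tau/(2\alpha)$, so $s\ge\tau/(4\alpha)$. Hence $s'\le s+w\le Js$, and
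$$1+\frac\lambda s\ =\ \frac{s+w}s+\frac{\lambda'}s\ \le\ J\Big(1+\frac{\lambda'}{s'}\Big).$$

Steps with $\tau_v=0$ do not increase this ratio. So at the start of every step $1+\lambda_v/s_v\le J^{k+1}\le\alpha$, and (1) gives $c_v\le\lambda_v+\alpha s_v\le2\alpha s_v$. Taking the minimum over the steps so far yields $c_v\le2\alpha\mu_v$. □

The next lemma uses the layering and connector-path argument of Censor-Hillel, Ghaffari, and Kuhn [4]. To *thin* a vector is to keep each coordinate independently with probability $\delta$ and set it to zero otherwise.

**Lemma 9.** *If any $Q$ scenarios are thinned independently, their coordinatewise maximum is a scenario with probability at least $7/8$.*

*Proof.* Add the thinned scenarios one at a time. Each dominates a given sensor, or reaches a given target, with probability at least $\delta$. After $Q/2$ rounds, all sensors are dominated and all targets are reached, except with probability $n(1-\delta)^{Q/2}\le1/16$.

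From then on the awake set $D$ is dominating, so adding sensors never increases its number $\kappa$ of components. Suppose $\kappa\ge2$. Let $K$ be a component, and let $S$ be the awake set of the next scenario before thinning.

Since $S$ is a connected dominating set, there is a path from $K$ to $D\setminus K$ whose inner vertices lie in $S$. A shortest such path has at most two inner vertices. Otherwise its second inner vertex, which lies in $D$ or has a neighbor in $D$, would give a shorter one.

Thus each component merges with another with probability at least $\delta^2$, and the expectation of $\kappa-1$ is multiplied by at most $1-\delta^2/2$ per round. After the remaining $Q/2$ rounds, $\Pr[\kappa\ge2]\le n(1-\delta^2/2)^{Q/2}\le1/16$. □

Let $\hat\tau_v$ be the largest mark of $v$ that is at most $c_v$, or 0 if there is none.

**Lemma 10.** *Fix $U\le\mathrm{OPT}$. With probability at least $1/2$ over the guesses $g_v$, there is a distribution on scenarios under which every sensor $v$ has expected power at most $4Q\hat\tau_v/U$.*

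*Proof.* Normalizing an optimal solution gives a random scenario $\sigma$ with $\mathbb E\,\sigma_v\le c_v/U$. Call a power *cheap* for $v$ if it is at most $Qc_v/U$, and *expensive* otherwise. By the choice of the marks, a cheap power is at most $Q\hat\tau_v/U$. By Markov's inequality, $\sigma_v$ is expensive with probability at most $1/Q$.

Draw $Q$ independent copies of $\sigma$. Set the expensive entries of all unlucky sensors to zero, and let $X$ be the coordinatewise maximum of the resulting vectors.

A given sensor has $B$ or more expensive entries in the drawn copies with probability at most $\binom QBQ^{-B}\le1/B!\le1/(8n)$. Fix copies in which this happens for no sensor. If these copies were thinned, each sensor would keep an expensive entry with probability at most $B\delta=1/\Lambda$. We can therefore couple the thinning with the guesses, independently for each sensor, so that only lucky sensors keep expensive entries.

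Under this coupling, $X$ dominates the maximum of the thinned copies. Raising powers in a scenario gives another scenario. By Lemma 9, $X$ is thus a scenario with overall probability at least $3/4$.

With probability at least $1/2$, the guesses are such that this event has conditional probability at least $1/2$. For such guesses, use the distribution of $X$ conditioned on being a scenario. An unlucky sensor always has a cheap power. A lucky sensor has expected power at most $2Qc_v/U\le4Qg_v/U\le4Q\hat\tau_v/U$. □

*Proof of Theorem 2(a).* With probability at least $1/(2\Lambda)$, we have $\mathrm{OPT}/2<U\le\mathrm{OPT}$ and the distribution of Lemma 10 exists. By Lemma 8, $\tau_v\ge\hat\tau_v$ in every step. So each step could run this distribution for time $U/(16Q\alpha)$, and it gains at least that much. The expected profit is at least
$$\frac{J\cdot\mathrm{OPT}}{64\Lambda Q\alpha}.$$
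Finally, $J\ge\alpha^{1/(k+1)}/2$ and $\Lambda Q=O(\ln^3\alpha\,\ln^3n)$. □

## 6 Conclusions

For deterministic algorithms, spanning tree packing is as hard as an arbitrary packing LP, up to a constant factor. Randomization changes the exponent of $\alpha$ on networks of polynomial size, and for connected coverage the new exponent is determined by the number of power levels.

Theorem 5 holds for every rank, but we have shown it to be tight only for $n\ge\alpha^2$. The optimal ratios on smaller graphs remain open. For connected coverage, it would be interesting to close the polylogarithmic gap and to obtain the guarantee in polynomial time.

Our algorithms need a network that keeps much of its value when its individually unimportant batteries are sampled independently. This fails for packing $s$–$t$ paths, where one missing edge destroys a long path. Our analysis also does not cover directed broadcasting, or communication graphs that change with the transmission power as in [2, 9]. Can randomization beat $\ln\alpha/\alpha$ by a polynomial factor for maximum flow in networks of polynomial size?
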